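# Splitting Cabals, or a Short Proof that Monotone DNF Formulae Are Testable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parnas, Ron and Samorodnitsky showed that singletons, monomials, and monotone DNF formulae with at most $\ell$ terms can be tested with a number of queries that does not depend on the number of variables. We give a short, self-contained proof of all three theorems. It rests on one counting lemma, and uses no linearity test, Fourier analysis, self-correction or junta test. The resulting algorithms make $O(1/\epsilon)$ queries for singletons and monomials, and $O(\ell^2/\epsilon)$ queries for monotone DNF. The DNF algorithm has one-sided error.

## 1 Introduction

An auditor suspects that a parliament is run by at most $\ell$ cabals, so that a motion passes exactly when some cabal supports it unanimously. She may stage trial votes, but too few to learn who belongs to which cabal. She therefore keeps a list of winning coalitions, no two of which contain the same cabal. When a coalition shows signs of containing two cabals, she splits it. When a motion passes for a reason that her list does not explain, she adds its supporters to the list. If the list grows beyond $\ell$ entries, her suspicion is refuted. We shall see that if it keeps predicting the trial votes and stops growing, her suspicion is nearly right.

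This is a problem of *property testing*. An algorithm has query access to $f:\{0,1\}^n\to\{0,1\}$. It must distinguish members of a given class from functions that disagree with every member on more than an $\epsilon$-fraction of the inputs. Parnas, Ron and Samorodnitsky [PRS01] gave such algorithms for singletons, for monomials, and for monotone $\ell$-term DNF. Their query complexities are $O(1/\epsilon)$, $\tilde O(1/\epsilon^3)$ and $\tilde O(\ell^4/\epsilon^3)$ respectively. The purpose of this paper is to prove their theorems more simply.

### 1.1 Our Results

Our theorems are numbered as in [PRS01], and each implies the corresponding testability result there.

- Singletons can be tested with $O(1/\epsilon)$ queries and one-sided error (Theorem 1).
- Monomials, monotone or not, can be tested with $O(1/\epsilon)$ queries. The error is one-sided unless the number of literals is prescribed (Theorem 2).
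- Monotone DNF with at most $\ell$ terms can be tested with $O(\ell^2/\epsilon)$ queries and one-sided error (Theorem 3).

The only outside tools are the inequalities of Markov and Chebyshev.

**Techniques.** Suppose that $x$ and $y$ satisfy a monotone monomial. Then $y$ still satisfies it after we rerandomize the coordinates in which $x$ is zero. We show that this check needs no preliminary algebraic test. A double count shows that if the check rarely fails, then every set of coordinates has either a very small or a large effect on $f$. The sets with a small effect are therefore closed under union, and the monomial consists of the variables outside the largest one.

For DNF, we do not try to find strings that satisfy exactly one term. Instead we make use of the *failures* of the monomial test. A failure produces two positive strings that share no term, and an $\ell$-term formula cannot have $\ell+1$ positive strings of which no two share a term. Completeness thus follows from the pigeonhole principle, and long terms need no special treatment.

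### 1.2 Related Work

**Testing Monomials.** The algorithm of [PRS01] first tests that $f^{-1}(1)$ is close to an affine subspace, and then that this subspace is a subcube. The journal version [PRS02] improves the complexity to $O(1/\epsilon)$. Goldreich [Gol16] reduces the first stage to linearity testing [BLR93]. Goldreich and Ron [GR20] obtain one-sided error, and show that it is in general unattainable with a number of queries independent of $n$ when the number of literals is prescribed. Filmus, Lifshitz, Minzer and Mossel [FLMM20] analyze the test $f(x\wedge y)=f(x)\wedge f(y)$ with no algebraic stage, using junta theorems from Fourier analysis.

The closest work, and the simplest earlier analysis we know, is that of Chen, Pires, Pitassi and Servedio [CPPS25]. Their one-sided $O(1/\epsilon)$-query algorithm has a subspace phase and a monotonicity phase, which are linked in the analysis by an auxiliary function. We claim no novelty for the rerandomization check, which to our knowledge is essentially that of their second phase. Our contribution is the direct analysis in Lemma 2, which removes both the subspace phase and the auxiliary function. The observation that the cost of sampling a sparse function is offset by its larger relative distance also appears in [CPPS25].

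**Testing DNF Formulae.** The algorithm of [PRS01] isolates individual terms by a random process and then tests each of them. In [PRS02] the complexity is reduced to $\tilde O(\ell^2/\epsilon)$. A second approach, implicit learning, partitions the variables into blocks, locates the influential blocks, and learns a junta over them [DLM+07, CGM11, Bsh20, BH26]. It applies to many more classes, and gives a two-sided $\tilde O(\ell/\epsilon)$ bound [Bsh20] that we do not match. Our proof needs neither isolation nor blocks.

**Borrowed Ideas.** From [PRS01] we take the use of $f(a\wedge x)$ to access the terms satisfied by $a$, the translation that removes negations, and the use of density to determine the number of literals. Extending a monotone DNF hypothesis by counterexamples goes back to Angluin [Ang88]. The function $\tau$ in Lemma 2 is a variant of the variation of a set of coordinates [FKR+04]. Deducing closure from a gap is a familiar step in linearity testing [BLR93] and in the study of symmetry sets in additive combinatorics (see [TV06]).

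### 1.3 Organization

Section 2 fixes notation. Section 3 reduces singletons to monomials. Section 4, which does not rely on Section 3, treats monomials. Section 5 treats monotone DNF and uses only Lemma 1.

## 2 Preliminaries

The operations $\wedge$, $\vee$, $\oplus$ and the complement $\bar x$ act on strings coordinatewise. We write $x\preceq y$ if $x_i\le y_i$ for all $i$. When $f$ is understood, we put $F=f^{-1}(1)$ and $p=|F|/2^n$. All random choices are uniform and independent.

**Definition 1 (Function Classes)** *For $1\le k\le n$, a* $k$-monomial *is a conjunction of $k$ literals on distinct variables. It is* monotone *if no literal is negated, and it is a* singleton *if $k=1$. Let $\mathcal M$ be the class of all monotone monomials. Let $\mathcal D_\ell$ be the class of disjunctions of at most $\ell$ members of $\mathcal M$, which are called* terms.

**Definition 2 (Distance and Testing)** *Let $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\mathrm{dist}(f,\mathcal F)=\min_{g\in\mathcal F}\mathrm{dist}(f,g)$. We call $f$* $\epsilon$-far *from $\mathcal F$ if $\mathrm{dist}(f,\mathcal F)>\epsilon$. A* testing algorithm *for $\mathcal F$ receives $0<\epsilon<1$ and query access to $f$. It accepts members of $\mathcal F$ and rejects $\epsilon$-far functions, each with probability at least $2/3$. It has* one-sided error *if it never rejects a member of $\mathcal F$.*

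## 3 Testing Singletons

Singletons are the only monomials that always take different values on complementary strings. This suggests the following reduction.

**Algorithm 1** Test for Monotone Singletons

1. *Run the one-sided test for $\mathcal M$ (Theorem 2) with distance parameter $\eta=\min(\epsilon,1/8)$, and reject if it rejects.*
2. *Select four strings $x$. Reject if $f(x)=f(\bar x)$ for one of them, and otherwise accept.*

**Theorem 1** *Monotone singletons, and singletons, can be tested with one-sided error and $O(1/\epsilon)$ queries.*

**Proof:** A monotone singleton always passes both steps. Let $f$ be $\epsilon$-far from the monotone singletons. If $f$ is $\eta$-far from $\mathcal M$, then Step 1 rejects with probability at least $2/3$. Otherwise $f$ is within $\eta$ of a monotone $k$-monomial $g$ with $k\ge2$. Since $\Pr[g(x)=g(\bar x)]=1-2^{1-k}\ge1/2$, we have $\Pr[f(x)=f(\bar x)]\ge 1/2-2\eta\ge1/4$. So Step 2 accepts with probability at most $(3/4)^4<1/3$.

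For general singletons, apply Algorithm 1 to $f$ if $f(1^n)=1$, and to $1-f$ otherwise. ■

## 4 Testing Monomials

The following procedure searches for two strings of $F$ that cannot be explained by a common term. It is applied only to functions with $f(1^n)=1$.

**Algorithm 2** $\mathrm{Search}(f,m)$

*Repeat the following round. If an $(m+1)$st query is ever needed, stop and return* pass.

1. *Select $x,y\in F$, each by querying random strings until the value $1$ appears.*
2. *Select $w\preceq\bar x$. Query $f(y\oplus w)$ and $f(\bar x)$.*
3. *If $f(y\oplus w)=0$, return the pair $(x,y)$. Otherwise, if $f(\bar x)=1$, return the pair $(x,\bar x)$.*

The query to $\bar x$ serves only to exclude the constant function $1$, which is not a monomial.

**Theorem 2** *Monotone monomials, and monomials, can be tested with one-sided error and $O(1/\epsilon)$ queries. For every $k$, monotone $k$-monomials, and $k$-monomials, can be tested with $O(1/\epsilon)$ queries. The implied constants are absolute.*

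We derive the theorem from the next lemma, which is proved in Subsection 4.1.

**Lemma 1** *Suppose that $f(1^n)=1$.*

1. *If $\mathrm{Search}(f,m)$ returns a pair, then both strings lie in $F$. If $f$ is a monotone DNF, then no term of $f$ is satisfied by both.*
2. $\mathrm{dist}(f,\mathcal M)\cdot\Pr[\mathrm{Search}(f,m)\text{ passes}]\le 128/m$.

**Proof of Theorem 2 for $\mathcal M$:** Accept if and only if $f(1^n)=1$ and $\mathrm{Search}(f,\lceil 800/\epsilon\rceil)$ passes. By Item 1, a member of $\mathcal M$ is always accepted. By Item 2, an $\epsilon$-far function is accepted with probability less than $1/6$. ■

The remaining cases are routine reductions, given in Subsections 4.2 and 4.3.

### 4.1 Analysis of the Search

**Lemma 2** *Suppose that $f(1^n)=1$. Let $\delta$ be the probability that a single round, with no limit on queries, returns a pair. Then $\mathrm{dist}(f,\mathcal M)\le32\,\delta p$.*

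**Proof:** The monomial $x_1\wedge\dots\wedge x_n$ is within distance $p$ of $f$, so we may assume that $\delta<1/32$. Define
$$t(v)=\Pr_{y\in F}[\,y\oplus v\notin F\,],\qquad \tau(s)=\max_{v\preceq s}t(v).$$
Since $t(v)=|F\,\triangle\,(F\oplus v)|/(2|F|)$, the triangle inequality gives $t(v\oplus w)\le t(v)+t(w)$. Every $v\preceq s_1\vee s_2$ can be written as $v_1\oplus v_2$ with $v_i\preceq s_i$. Hence
$$\tau(s)\le\tau(s_1)+\tau(s_2)\qquad\text{whenever } s\preceq s_1\vee s_2. \tag{1}$$
If $v\preceq s$ is fixed and $w\preceq s$ is uniform, then $v\oplus w\preceq s$ is uniform too. Averaging $t(v)\le t(w)+t(v\oplus w)$ thus gives $\tau(s)\le2\,\mathbf E_{w\preceq s}[t(w)]$. By the definition of a round,
$$\mathbf E_{x\in F}[\tau(\bar x)]\le2\delta. \tag{2}$$

*The gap.* Call $s$ *free* if $\tau(s)<1/2$. We claim that every free $s$ has $\tau(s)\le8\delta$. Indeed, since $t(s)<1/2$, more than half of the strings $x\in F$ have $x'=x\oplus s\in F$. Wherever $s$ is $1$, one of $x,x'$ is $0$, so (1) gives $\tau(s)\le\tau(\bar x)+\tau(\overline{x'})$. We sum this over all such $x$. As $x\mapsto x'$ is injective, (2) yields
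$$\frac{|F|}{2}\,\tau(s)\;\le\;2\sum_{x\in F}\tau(\bar x)\;\le\;4\delta|F|,$$
as claimed.

Consequently, if $s_1$ and $s_2$ are free, then $\tau(s_1\vee s_2)\le16\delta<1/2$, so $s_1\vee s_2$ is free. Also $0^n$ is free. Hence the disjunction $s^*$ of all free strings is free, and $\tau(s^*)\le8\delta$.

*The monomial.* Consider the subcube
$$C=\{x:\ \bar x\preceq s^*\}=\{x:\ x_i=1\text{ whenever }s^*_i=0\}.$$
If $x\notin C$, then $\bar x$ is not free. By (2) and Markov's inequality, $|F\setminus C|\le4\delta|F|$.

Now select $y\in F$ and $w\preceq s^*$. With probability at least $1-4\delta-8\delta$, both $y\in C$ and $y\oplus w\in F$. For each fixed $y\in C$, the string $y\oplus w$ is uniform in $C$. Therefore
$$\frac{|F\cap C|}{|C|}\ge1-12\delta>\frac58 .$$
It follows that $|C|\le2|F|$ and $|C\setminus F|\le24\delta|F|$. In total, $|F\,\triangle\,C|\le28\delta|F|$.

Finally, $C$ is not the whole cube. If it were, then $p>5/8$, so more than $2^n/4$ strings $x$ would have $x,\bar x\in F$, giving $\delta>1/4$. Thus the indicator function of $C$ belongs to $\mathcal M$. ■

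**Proof of Lemma 1:** The returned strings lie in $F$ by construction. A term satisfied by $x$ involves only coordinates in which $w$ is zero. If $y$ also satisfies it, then so does $y\oplus w$, and $(x,y)$ is not returned by the first check. No term is satisfied by both $x$ and $\bar x$. This proves Item 1.

For Item 2, assume that $d=\mathrm{dist}(f,\mathcal M)>0$, and let the search run with no limit on queries. Round $j$ is reached with probability $(1-\delta)^{j-1}$, and then costs $2/p+2\le4/p$ queries in expectation. By Lemma 2, the expected total is at most $4/(p\delta)\le128/d$. The limited search passes only if this total exceeds $m$, which has probability at most $128/(dm)$. ■

### 4.2 Allowing Negated Variables

We first look for some $b\in F$. If $2^n<1/\epsilon$, we query all strings and reject if $F$ is empty. Otherwise we query $\lceil2/\epsilon\rceil$ random strings and accept if none is in $F$. Once $b$ is found, we apply the test for $\mathcal M$ to $x\mapsto f(x\oplus\bar b)$.

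If $f$ is a monomial, this translate is a monomial satisfied by $1^n$. It is therefore monotone, and $f$ is never rejected.

If $f$ is $\epsilon$-far from all monomials, then so is the translate. Every function is within $\max(p,2^{-n})$ of some $n$-monomial, so $p>\epsilon$ whenever $2^n\ge1/\epsilon$. The probability of accepting is thus at most $e^{-2}+1/6<1/3$. ■

### 4.3 Testing Monomials when $k$ is Specified

This argument applies to monotone and to general monomials alike. Put $q=2^{-k}$ and $\theta=\max(q,\epsilon)/4$. Run the appropriate monomial test with distance parameter $\epsilon/8$. Then compute the average $\alpha$ of $f$ on $\lceil100/\epsilon\rceil$ random strings. Accept if the monomial test accepts and $|\alpha-q|\le\theta$. Note that $\alpha$ has mean $p$ and variance at most $p\epsilon/100$.

If $f$ is in the class, then $p=q$ and $\theta^2\ge q\epsilon/16$. By Chebyshev's inequality, $f$ is rejected with probability at most $16/100$.

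Let $f$ be $\epsilon$-far from the class. We may assume that $f$ is within $\epsilon/8$ of a monomial $g$ of the appropriate kind, since otherwise the monomial test rejects with probability at least $2/3$. Let $r=\Pr[g=1]$ and $\Delta=|r-q|$. Adding or deleting literals turns $g$ into a member of the class at distance $\Delta$ from $g$, so $\Delta>7\epsilon/8$. As $q$ and $r$ are distinct powers of two, both are at most $2\Delta$. Hence
$$\theta\le\Delta/2,\qquad |p-r|\le\Delta/7,\qquad p\le3\Delta.$$
Acceptance therefore requires $|\alpha-p|>\Delta/3$. By Chebyshev's inequality, this has probability at most $27\epsilon/(100\Delta)<1/3$. The proof of Theorem 2 is complete. ■

## 5 Testing Monotone DNF Formulae

Let $\ell\ge1$. For a string $a$ and a list $R$ of strings, define
$$f_a(x)=f(a\wedge x),\qquad h_R(x)=\bigvee_{a\in R}f_a(x),$$
where $h_R=0$ if $R$ is empty. If $f$ is a monotone DNF, let $S(a)$ be the set of its terms that $a$ satisfies. Then $S(a\wedge x)=S(a)\cap S(x)$, so $f_a$ is the disjunction of the terms in $S(a)$.

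The algorithm uses $h_R$ as a hypothesis for $f$, and marks an entry $a$ once $f_a$ looks like a monomial. New entries are unmarked, and repeated entries are counted separately.

**Algorithm 3** Test for Monotone $\ell$-term DNF

1. *Let $m=\lceil800\ell/\epsilon\rceil$ and let $R$ be empty. If $R$ ever has $\ell+1$ entries, reject at once.*
2. *Repeat $m$ times:*

   (a) Compare: *Select $u\in\{0,1\}^n$ and evaluate $f(u)$ and $h_R(u)$. If $f(u)<h_R(u)$, reject. If $f(u)>h_R(u)$, append $u$ to $R$.*

   (b) Split: *While $R$ has an unmarked entry $a$, run $\mathrm{Search}(f_a,m)$. If it passes, mark $a$. If it returns $(x,x')$, replace $a$ by the two entries $a\wedge x$ and $a\wedge x'$.*
3. *Accept.*

**Theorem 3** *Algorithm 3 tests $\mathcal D_\ell$ with one-sided error and $O(\ell^2/\epsilon)$ queries.*

**Proof:** We begin with facts that hold for every $f$. By Step 2a and Item 1 of Lemma 1, each entry $a$ has $f_a(1^n)=f(a)=1$, so Lemma 1 applies to every call to Search. At most $\ell$ calls pass, because marked entries are never removed. At most $\ell$ calls return a pair, because each such call lengthens a nonempty list. So there are at most $2\ell$ calls, and the number of queries is at most $(\ell+1)m+2\ell m=O(\ell^2/\epsilon)$.

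*Completeness.* Let $f\in\mathcal D_\ell$. By monotonicity $h_R\le f$, so the case $f(u)<h_R(u)$ never occurs. Moreover, both steps keep the sets $S(a)$, for $a\in R$, nonempty and pairwise disjoint:

- Step 2a appends $u$ only when $S(u)\neq\emptyset$ and $S(a)\cap S(u)=S(a\wedge u)=\emptyset$ for all $a\in R$.
- Step 2b replaces $S(a)$ by two disjoint nonempty subsets of it, by Item 1 of Lemma 1 applied to $f_a$.

Since $f$ has at most $\ell$ terms, $R$ never has $\ell+1$ entries. Thus $f$ is always accepted.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathcal D_\ell$. We bound two kinds of error in expectation.

First, let $D$ be the sum of $\mathrm{dist}(f_a,\mathcal M)$ over all entries $a$ that are ever marked. By Item 2 of Lemma 1, each call to Search contributes at most $128/m$ to $D$ in expectation, conditioned on the history before the call. Hence $\mathbf E[D]\le256\ell/m$.

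Second, let $e_i$ be $\mathrm{dist}(f,h_R)$ at the start of iteration $i$, with $e_i=0$ if that iteration is not reached. Then $\mathbf E[\sum_i e_i]$ is the expected number of iterations in which $f(u)\ne h_R(u)$. Each such iteration rejects or lengthens $R$, so $\mathbf E[\sum_i e_i]\le\ell+1$.

At the start of an iteration, $R$ has at most $\ell$ entries, and all are marked. Replacing each $f_a$ by a nearest member of $\mathcal M$ shows that $\mathrm{dist}(h_R,\mathcal D_\ell)\le D$. Thus $\epsilon<D+e_i$ for every iteration $i$ that is reached. An accepting run reaches all $m$ iterations, so Markov's inequality gives
$$\Pr[\text{accept}]\;\le\;\Pr\Big[D+\frac1m\sum_{i=1}^m e_i>\epsilon\Big]\;\le\;\frac{256\ell+\ell+1}{m\epsilon}\;\le\;\frac{258}{800}\;<\;\frac13 .\qquad ■$$

Our class $\mathcal D_\ell$ includes the empty disjunction, which is the constant $0$. To exclude it, also reject when $f(1^n)=0$. Any function with $f(1^n)=1$ is closer to $x_1\wedge\dots\wedge x_n$ than to $0$, so its distance from the class is unchanged.

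## Further Research

- Can monotone DNF be tested with $\tilde O(\ell/\epsilon)$ queries, as in [Bsh20], while keeping the error one-sided?
- Splitting relies on the identity $S(a\wedge x)=S(a)\cap S(x)$, which fails in the presence of negations. Is there a substitute that gives an equally short proof for general DNF?
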